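# Sparse Recovery via Penalty Decomposition with Arbitrary Penalty Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask which penalty parameters allow the penalty decomposition (PD) method of Lu and Zhang to recover a sparse signal. For least squares with at most $r$ nonzero entries, an inner iteration of this method is a very short hard thresholding step, and almost every support can carry a spurious fixed point. We show that the method, started at the origin, nevertheless succeeds for all penalty parameters. Let the $m\times n$ measurement matrix be random with orthogonal rows, and let $r/s$ and $m/r$ exceed a fixed power of $\log(n/\varepsilon)$. Then, with high probability, every $s$-sparse signal is recovered to relative accuracy $\varepsilon$. The recovery is stable under noise, and it is exact for noiseless signals whose nonzero entries exceed this accuracy. The same conclusions hold for iterative hard thresholding with Gaussian matrices and arbitrarily small step sizes. As a consequence, alternating projections recover sparse signals from a number of measurements that is nearly linear in $s$.

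## 1 Introduction

Compressed sensing seeks an $s$-sparse vector $u\in\mathbb R^n$ from $m\ll n$ measurements $b\approx Au$. A standard formulation is
$$\min\{f(x):=\tfrac12\|Ax-b\|^2:\ \|x\|_0\le r\}.\tag{1}$$
Lu and Zhang [12] proposed a penalty decomposition (PD) method for a class of problems containing (1). It minimizes
$$q_\varrho(x,y)=f(x)+\tfrac\varrho2\|x-y\|^2$$
alternately over $x$ and over $r$-sparse $y$, while driving $\varrho$ to infinity. They proved that accumulation points satisfy first-order conditions and, under further assumptions, are local minimizers. Extensions appear in [10]. Such results say little about recovery, since generically each of the $\binom nr$ supports carries a local minimizer of (1). We therefore ask how slowly the penalty must be introduced, and how many measurements are needed, for the method to find $u$.

Earlier work suggests a pessimistic answer. Suppose that $AA^\top=(n/m)I$, so that the columns have unit mean square length. One inner iteration of the PD method is then one step of iterative hard thresholding (IHT) with step size $\eta=1/(\varrho+n/m)$. This is less than $m/n$ from the outset, and it tends to zero. The recovery guarantees known to us all require much longer steps.

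- The restricted isometry analysis of [3] takes $\eta$ of order one. The fixed point analysis of Cartis and Thompson [5] also needs a lower bound on $\eta$.
- Jain, Tewari and Kar [9] allow short steps if $r\gtrsim s/\eta^2$; see also [15]. This quadratic dependence cannot be improved for general objectives [1, 11]. Since $r\le m$, it requires $m\gtrsim(sn^2)^{1/3}$ for the PD method, and it gives nothing for large $\varrho$.
- The limit $\varrho\to0$ is the method of alternating projections. Its global convergence conditions in [8, 14] force $m>n/2$.

Short steps do create traps. Zhou and Lin [17] show that decaying steps can make a wrong support absorbing. In the Appendix we show that, when $n\gg rm^{3/2}$, almost every support is absorbing for every $\varrho>0$.

In this paper we prove that the iterates starting from the origin avoid all these traps. If $r/s$ and $m/r$ are at least polylogarithmic, then one random matrix works for all $s$-sparse signals, all initial penalty parameters and all growth factors. For IHT with such matrices, the condition $r\gtrsim s/\eta^2$ is thus replaced by one that does not involve $\eta$. The logarithmic exponents are large, and we have not optimized them.

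The mechanism is as follows. With short steps, a missing entry of $u$ can enter the support only when another entry passes near zero. To stall, the method needs nearly all its false entries to have the signs dictated by the missing part of $u$. But these entries were selected while that part was negligible, and we show that a fixed fraction of them have the opposite sign. They must cross zero, which lets the missing entries in.

The proof compares coordinates using the monotonicity of thresholding, in the spirit of Middleton's no-passing rule [13]. Success of alternating projections despite spurious fixed points was conjectured for phase retrieval by Waldspurger [16].

Subsection 1.1 fixes the notation, and Section 2 collects the properties of random matrices that we need. Section 3 proves recovery for a class of hard thresholding iterations. Section 4 applies this to the PD method and to alternating projections. Section 5 contains some closing remarks.

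### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms. The vector $v_J$ agrees with $v$ on $J$ and is zero elsewhere. Absolute values, maxima and inequalities of vectors are entrywise. A set $U$ is *increasing* if $v\in U$ and $v'\ge v$ imply $v'\in U$. The set $\mathcal P_r(x)$ consists of the $r$-sparse vectors nearest to $x$.

Let $\|v\|_*$ be the Euclidean norm of the $2r$ largest entries of $|v|$. This is a norm, it is monotone in $|v|$, and
$$\big\|\max_a|v^a|\big\|_*^2\le\sum_a\|v^a\|_*^2.\tag{2}$$
All constants in $O(\cdot)$ are absolute and independent of the constant $C_0$ below, which is chosen last.

## 2 Properties of random measurement matrices

The following assumption is in force throughout the paper.

**Assumption 1.** Let $s\ge1$, $\varepsilon\in(0,1)$ and $\Lambda=\lceil C_0\log(n/\varepsilon)\rceil$, where $C_0$ is a sufficiently large absolute constant. Suppose that
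$$r\ge\Lambda^{75}s,\qquad \Lambda^{75}r\le m\le n/2.$$
The matrix $A\in\mathbb R^{m\times n}$ is either *Gaussian*, with independent $\mathcal N(0,1/m)$ entries, or *orthogonal*, that is, $\sqrt{n/m}$ times a uniformly random matrix with orthonormal rows. The data are $b=Au+\nu\omega$, where $\|u\|_0\le s$, $\nu\ge0$, and $\omega$ is a fixed unit vector.

Only the noise direction $\omega$ is fixed in advance, so $u$ and $\nu$ may depend on $A$. We append $\omega$ to $A$ as a column with index $0$, call the result $\bar A$, and put
$$E=\bar A^\top\bar A-I,\qquad \delta=\sqrt{\Lambda r/m}\le\Lambda^{-37},\qquad N=n-s.$$
In the Gaussian case let $\mu^2=1/m$ and $\Sigma=I_{s+1}$. In the orthogonal case let $\mu^2=(n-m)/(mN)$ and $\Sigma=\operatorname{diag}(n/(n-m),1,\dots,1)$, with the first entry indexed by $0$. Let $\gamma$ be the Gaussian measure $\mathcal N(0,\Sigma)$.

In both cases $\Lambda r\mu^2\le\delta^2\le2\Lambda r\mu^2$. Hence, whenever $\Lambda\alpha^2<\alpha'^2$,
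$$\|v\|_*\le\alpha\delta\quad\Longrightarrow\quad\#\{j:|v_j|>\alpha'\mu\}\le2\Lambda r\,\alpha^2/\alpha'^2.\tag{3}$$

Let $\mathcal C$ be the class of subsets of $\mathbb R^{s+1}$ given by a formula of unions and intersections with at most $\Lambda^{69}$ occurrences of closed half-spaces. The empty set and the whole space count as half-spaces.

**Proposition 2.1.** *With probability at least $1-1/n$, the following statements hold.*

*(a) Any $m$ columns of $A$ are linearly independent.*

*(b) $\|Ev\|_*\le\delta\|v\|$ whenever $\|v\|_0\le2r$.*

*(c) For every $S\subseteq\{1,\dots,n\}$ of size $s$, with $\bar S=S\cup\{0\}$, there are vectors $\xi_j\in\mathbb R^{\bar S}$, $j\notin\bar S$, such that*
$$\big\|\big((Ev)_j-\mu\langle\xi_j,v\rangle\big)_{j\notin\bar S}\big\|_*=O(\delta^2)\|v\|\qquad\forall v\in\mathbb R^{\bar S},\tag{4}$$
$$\tfrac12N\gamma(U)-r/\Lambda\ \le\ \#\{j:\xi_j\in U\}\ \le\ 2N\gamma(U)+r/\Lambda\qquad\forall U\in\mathcal C.\tag{5}$$

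*Proof.* Statement (a) holds almost surely.

For a fixed unit vector $v\in\mathbb R^n$ and $t\le1$, each of $|\|Av\|^2-1|$ and $|\omega^\top Av|$ exceeds $t$ with probability $O(\exp(-cmt^2))$, where $c>0$ is absolute. The net argument of [2] then shows that, with probability at least $1-n^{-2}$, all principal submatrices of $E$ of order $4r$ have norm at most $\delta$. This gives (b).

For (c), fix $S$. Let $Z$ be the block of $E$ with rows outside $\bar S$ and columns in $\bar S$. Let $F$ and $\bar F$ consist of the columns of $\bar A$ in $S$ and in $\bar S$. We construct a factorization $Z=\mu\Xi R$ in which the rows $\xi_j$ of $\Xi$ are independent samples from $\gamma$ and $\|R-I\|=O(\delta)$. Then (4) follows from (b), since $Z-\mu\Xi=Z(I-R^{-1})$.

In the Gaussian case, condition on $\bar F$ and take $R=(\bar F^\top\bar F)^{1/2}$.

In the orthogonal case, the law of $Z$ is invariant under left multiplication by orthogonal matrices. Thus $Z(Z^\top Z)^{-1/2}$ is a uniformly random matrix with orthonormal columns. Take an independent standard Wishart matrix $K$ with $N$ degrees of freedom. Then
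$$\Xi=Z(Z^\top Z)^{-1/2}K^{1/2}\Sigma^{1/2}$$
has the required law. By (b),
$$Z^\top Z=\bar F^\top\big(\tfrac nmI-FF^\top\big)\bar F=\mu^2N(\Sigma+O(\delta)).$$
The singular values of a standard Gaussian $N\times k$ matrix lie within $\sqrt k+t$ of $\sqrt N$ with probability at least $1-2\exp(-t^2/2)$ [6]. Hence $\|(K/N)^{1/2}-I\|\le\delta$ except with probability $n^{-s-2}$. These two estimates give $\|R-I\|=O(\delta)$.

For (5) we use the relative Vapnik–Chervonenkis inequalities [4, Theorem 5.1]. They imply that, if a class cuts out at most $G$ subsets from any $2N$ points, then with probability at least $1-\alpha$ the bounds (5) hold for the whole class with $O(\log(8G/\alpha))$ in place of $r/\Lambda$. Half-spaces cut out at most $(2N+1)^{s+2}$ subsets, and there are at most $8^k$ formula shapes with at most $k$ occurrences. So $\log G=O(\Lambda^{70}s)$ for $\mathcal C$. Taking $\alpha=n^{-s-2}$ and a union bound over $S$ completes the proof. ∎

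## 3 A class of hard thresholding iterations

In this section we fix a matrix satisfying the conclusions of Proposition 2.1, so all arguments are deterministic. We study the iteration
$$y^0=0,\qquad x^{l+1}=y^l+\eta_lA^\top W_l(b-Ay^l),\qquad y^{l+1}\in\mathcal P_r(x^{l+1}),\tag{6}$$
where the step sizes $\eta_l$ and the symmetric matrices $W_l$ satisfy
$$0<\eta_l\le\tfrac12,\qquad(1+\delta^2)I\succeq W_0\succeq W_1\succeq\cdots\succeq I,\qquad\sum_l\|W_{l+1}-W_l\|\le\delta^2.\tag{7}$$
The case $W_l=I$ is IHT. The weights are needed only for the PD method with a Gaussian matrix.

Fix a set $S\supseteq\operatorname{supp}u$ of size $s$, and call the indices outside $\bar S$ *false*. We may assume that $b\ne0$. We may also assume that $u\ge0$, because changing the sign of a column in $S$ and of the same coordinate of every $\xi_j$ preserves the properties above.

Put $\bar u=(\nu,u)$ and $y^l_0=0$, and define
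$$e^l=\bar u-y^l,\qquad h^l=\bar A^\top W_l\bar Ae^l-e^l,\qquad d_l=\|W_l^{1/2}(b-Ay^l)\|.$$
Proposition 2.1(b) gives
$$d_l=(1+O(\delta))\|e^l\|,\qquad\|h^l\|_*=O(\delta)d_l,\qquad\|h^l-Ee^l\|_*=O(\delta^2)d_l.\tag{8}$$
Let $t_l=\sum_{k<l}\eta_k$, $c_l=\prod_{k<l}(1-\eta_k)^{-1}$ and $T=5\Lambda^5$. For $j\ge1$, the update of $x$ reads
$$c_{l+1}x^{l+1}_j=c_ly^l_j+(c_{l+1}-c_l)(u_j+h^l_j),\tag{9}$$
where $0<c_{l+1}-c_l\le2\eta_lc_l$.

### 3.1 Basic estimates

The first lemma adapts the usual descent argument for IHT (see, for example, [5]). Let $M_l=S\setminus\operatorname{supp}y^l$ and $\varphi_l=d_l^2-\nu^2$.

**Lemma 3.1.** *The following statements hold for every $l$.*

*(a) $\|y^{l+1}-y^l\|\le3\eta_ld_l$ and $d_{l+1}^2\le d_l^2-\|y^{l+1}-y^l\|^2/(3\eta_l)$.*

*(b) $\|u-y^l\|^2\le2\varphi_l+O(\delta^2\nu^2)$ and $\varphi_{l+1}\le(1-\eta_l/4)\varphi_l+\eta_l\,O(\|u_{M_l}\|^2+\delta^2\nu^2)$.*

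*(c) If $\nu=0$ and $u_{M_l}=0$, then $d_l\le12\|y^{l+1}-y^l\|/\eta_l$.*

*(d) If $d_l>0$, then $\|y^{l+1}\|_0=r$.*

*Proof.* Let $g=A^\top W_l(b-Ay^l)$, $p=y^{l+1}-y^l$ and $J=\operatorname{supp}y^l$. The vector $y^{l+1}$ is at least as close to $x^{l+1}$ as $y^l+\eta_lg_J$ is. Also, $\|W_l^{1/2}Ap\|^2\le(1+2\delta)\|p\|^2$. Hence
$$\|p\|^2/\eta_l+\eta_l\|g_J\|^2\le2\langle g,p\rangle\le3d_l\|p\|.\tag{10}$$
Using $W_{l+1}\preceq W_l$ and $\eta_l\le1/2$, we obtain
$$d_{l+1}^2\le d_l^2-2\langle g,p\rangle+(1+2\delta)\|p\|^2\le d_l^2-\eta_l\|g_J\|^2-\|p\|^2/(3\eta_l).\tag{11}$$
These relations prove (a).

Since $|\omega^\top A(u-y^l)|\le\delta\|u-y^l\|$, expanding $d_l^2$ gives
$$\big|\varphi_l-\|u-y^l\|^2\big|\le\tfrac12\|u-y^l\|^2+O(\delta^2\nu^2).$$
Moreover, $\|u-y^l\|^2=\|g_J-h^l_J\|^2+\|u_{M_l}\|^2$. With (8), this yields
$$\varphi_l\le4\|g_J\|^2+O(\|u_{M_l}\|^2+\delta^2\nu^2).$$
Now (b) follows from (11), and (c) from (10).

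Finally, if $d_l>0$, then $g$ has at least $n-m+1\ge2r$ nonzero entries by Proposition 2.1(a). So $x^{l+1}$ has at least $r$, which proves (d). ∎

In particular, $d_l$ is nonincreasing. From (7) and Lemma 3.1(a) we also get, for $k\le l$,
$$\|e^l-e^k\|\le3(t_l-t_k)d_k,\qquad\sum_{k\le l'<l}\|h^{l'+1}-h^{l'}\|_*=O\big(\delta(t_l-t_k)+\delta^2\big)d_k.\tag{12}$$

We next show that the error stays almost nonnegative and cannot decay too fast.

**Lemma 3.2.** *Let $w^l$ be the projection of $e^l$ onto the box $\{w:0\le w\le\bar u\}$.*

*(a) If $t_l\le T$, then $\|e^l-w^l\|=O(\delta T)d_l$, and $c_kd_k\le2c_ld_l$ for all $k\le l$. In particular, $d_l>0$.*

*(b) The vector $\beta=\sup\{|h^l|/d_l:t_l\le T\}$ satisfies $\|\beta\|_*=O(\sqrt T\delta)$. At most $O(r/\Lambda^2)$ of its entries exceed $\Lambda^4\mu$.*

*Proof.* Put $H^l=\sum_{k<l}(c_{k+1}-c_k)|h^k|$ and $R_l=\max_{k\le l}c_kd_k$. By (8), $\|H^l\|_*=O(\delta T)R_l$.

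Each $y^{l+1}_j$ equals $x^{l+1}_j$ or $0$, so (9) and induction give $c_ly^l\ge-H^l$. Similarly, for $j\ge1$,
$$c_{l+1}e^{l+1}_j\in\{c_le^l_j-(c_{l+1}-c_l)h^l_j,\ \ c_{l+1}u_j\}.$$
Thus, if $0\le\alpha\le c_ku_j$ and the inequality $c_le^l_j\ge\alpha-H^l_j$ holds for $l=k$, then it holds for all $l\ge k$.

Taking $k=0$ and $\alpha=0$, and using $c_ly^l\ge-H^l$, we get $c_l|e^l-w^l|\le H^l$. We may therefore take $\alpha=c_kw^k_j$, which gives $c_kw^k\le c_le^l+H^l$. Both inequalities are trivial in coordinate $0$. Since $e^l-w^l$ and $w^k$ are $2r$-sparse, it follows that
$$c_l\|e^l-w^l\|=O(\delta T)R_l,\qquad c_k\|e^k\|\le c_l\|e^l\|+O(\delta T)R_l.$$
Maximizing over $k$ gives $R_l\le2c_ld_l$, and (a) follows.

For (b), group the indices $l$ by the value of $\lfloor10t_l\rfloor$. In a group with first index $k$, relations (8) and (12) give $d_l\ge d_k/2$ and $\|\sup_l|h^l|\|_*=O(\delta)d_k$. There are $O(T)$ groups, so (2) and (3) complete the proof. ∎

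### 3.2 Signs of the false entries

The next lemma is the main step. As long as a part $z$ of the data is small compared with the residual, many false entries have the sign opposite to the one that $z$ favors. Put $\Delta=\Lambda^{-19}$.

**Lemma 3.3.** *Let $0\in M\subseteq\bar S$ and $z=\bar u_M$. Suppose that $k\ge1$, $t_k\le T$ and $0<\|z\|\le\Delta d_{k-1}$. Then at least $r/200$ false indices $j$ satisfy*
$$y^k_j>0,\qquad(Ez)_j\le-\mu\|z\|/2.$$

*Proof.* For $1\le l\le k$, let $\tau_l>0$ be the $r$th largest entry of $|x^l|$. An entry of $x^l$ is retained in $y^l$ if its magnitude exceeds $\tau_l$, and only if its magnitude is at least $\tau_l$. Put $\kappa=\Lambda^{-6}$.

*Step 1: reduction to a few directions.* Split $\{0,\dots,k-1\}$ into the maximal runs $[k_a,k_{a+1})$, $a=1,\dots,D$, on which $\lfloor t_l/\Delta\rfloor$ is constant. Then $D=O(\Lambda^{24})$. Write $a(l)$ for the run containing $l$.

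Let $v_a$ be the vector $(w^{k_a})_{S\setminus M}$ normalized to unit length, and let $\lambda_a=\mu d_{k_a}$. Lemma 3.2(a) and the bound on $\|z\|$ show that $v_a$ is well defined and that
$$v_a\ge0,\qquad\|e^{k_a}-d_{k_a}v_a\|=O(\Delta)d_{k_a}.\tag{13}$$
Call a false index $j$ *regular* if $\beta_j\le\Lambda^4\mu$, $|(Ez)_j-\mu\langle\xi_j,z\rangle|\le\mu\|z\|/2$, and
$$|h^l_j-\lambda_{a(l)}\langle\xi_j,v_{a(l)}\rangle|\le\kappa\lambda_{a(l)}\qquad\forall l<k.\tag{14}$$
By (4), (8), (12) and (13), the maximum of the left side of (14) over run $a$, viewed as a vector in $j$, has $*$-norm $O(\Delta\delta)d_{k_a}$. By (2) and (3), condition (14) therefore fails for $O(\Lambda rD\Delta^2/\kappa^2)=O(r/\Lambda)$ indices. The other two conditions are covered by Lemma 3.2(b), (3) and (4). So all but $O(r/\Lambda)$ false indices are regular.

Now group the runs by $\lfloor100t_{k_a}\rfloor$. Within a group, (12) and (13) give $\langle v_a,v_{a'}\rangle\ge1/2$. Choose one $v_a$ from each group, and let $v$ be twice their sum. Since all $v_a$ are nonnegative,
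$$\langle v,v_a\rangle\ge1\quad\forall a,\qquad\|v\|=O(T).\tag{15}$$

*Step 2: a description of the positive entries.* For $\zeta\in\mathbb R^D$, define
$$Z_l(\zeta)=\sum_{l'<l}(c_{l'+1}-c_{l'})\lambda_{a(l')}\zeta_{a(l')}.$$
Let $\mathcal G$ be the set of $\zeta$ for which some $l_0<k$ satisfies
$$Z_l(\zeta)-Z_{l_0}(\zeta)\ge c_l\tau_l\qquad\text{for all } l_0<l\le k.\tag{16}$$
This set is increasing. Write $\zeta(\xi)=(\langle\xi,v_a\rangle)_a$. Let $\theta$ be the number that a standard normal variable exceeds with probability $\Lambda^{-25}$, and put $V=\{\xi:\zeta(\xi)\ge-\theta\mathbf 1\}$. We claim that, for regular $j$ and $\varsigma=\pm1$,
$$\varsigma y^k_j>0\quad\Longrightarrow\quad\zeta(\varsigma\xi_j)+\kappa\mathbf 1\in\mathcal G,\tag{17}$$
$$\xi_j\in V\ \text{ and }\ \zeta(\xi_j)-2\kappa\mathbf 1\in\mathcal G\quad\Longrightarrow\quad y^k_j>0.\tag{18}$$

For (17), let $l_0<k$ be the last index with $\varsigma y^{l_0}_j\le0$. The entry is retained at all later steps up to $k$. By (9), for $l_0<l\le k$,
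$$c_l\tau_l\le\varsigma c_ly^l_j\le\sum_{l_0\le l'<l}(c_{l'+1}-c_{l'})\varsigma h^{l'}_j.$$
Together with (14), this proves (17).

For (18), we first show that $y^l_j$ is never negative. A standard normal variable exceeds $\theta+2$ with probability at least $\Lambda^{-50}$. By (5), for each $l<k$ at least $3r$ false indices $j'$ have $\langle\xi_{j'},v_{a(l)}\rangle\ge\theta+2$. At least $r$ of them are regular and outside $\operatorname{supp}y^l$. Hence $\tau_{l+1}\ge\eta_l\lambda_{a(l)}(\theta+1)$. Since $\xi_j\in V$, we get $\eta_lh^l_j>-\tau_{l+1}$, and induction gives $y^l_j\ge0$ for all $l\le k$.

Now take $l_0$ from (16) for the vector $\zeta(\xi_j)-2\kappa\mathbf 1$. Starting from $y^{l_0}_j\ge0$, relations (9) and (14) give inductively $y^l_j=x^l_j>\tau_l$ for $l_0<l\le k$. This proves (18).

*Step 3: removing the dependence on the number of steps.* The set $\mathcal G$ may involve arbitrarily many inequalities, so we replace it by a simpler one. Let $\mathcal Q=\kappa\mathbb Z\cap[-2\Lambda^4,2\Lambda^4]$, so that $|\mathcal Q|=O(\Lambda^{10})$.

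For $\alpha\in\mathcal Q$, let $l(a,\alpha)$ be the least $l_0$ in run $a$ such that
$$(c_l-c_{l_0})\lambda_a\alpha\ge c_l\tau_l\qquad\text{for all } l_0<l\le k_{a+1}.$$
Discard the pair $(a,\alpha)$ if there is no such $l_0$.

For $a'>a$ and $\alpha'\in\mathcal Q$, consider the inequalities in (16) with $l_0=l(a,\alpha)$ and $k_{a'}<l\le k_{a'+1}$, with $\zeta_a$ replaced by $\alpha$ and $\zeta_{a'}$ by $\alpha'$. They all have the same linear part, namely
$$\sum_{a<a''<a'}(c_{k_{a''+1}}-c_{k_{a''}})\lambda_{a''}\zeta_{a''}.$$
They therefore define a single increasing half-space $\mathcal H(a,\alpha,a',\alpha')$. Put
$$\mathcal G'=\bigcup_{(a,\alpha)}\Big[\{\zeta_a\ge\alpha\}\cap\bigcap_{a'>a}\ \bigcup_{\alpha'\in\mathcal Q}\big(\{\zeta_{a'}\ge\alpha'\}\cap\mathcal H(a,\alpha,a',\alpha')\big)\Big].$$
This set is increasing and uses $O(D^2|\mathcal Q|^2)=O(\Lambda^{68})$ half-spaces. By the monotonicity of (16) in $\zeta$, we have $\mathcal G'\subseteq\mathcal G$.

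Conversely, $\mathcal G\cap\mathcal Q^D\subseteq\mathcal G'$. Indeed, suppose that $\zeta\in\mathcal Q^D$ satisfies (16) with $l_0$ in run $a$. The case $l=l_0+1$ gives $\zeta_a>0$. Also, $l(a,\zeta_a)$ exists and is at most $l_0$, so $Z_{l(a,\zeta_a)}(\zeta)\le Z_{l_0}(\zeta)$. Thus (16) also holds for $l(a,\zeta_a)$, and $\zeta\in\mathcal G'$.

Let $U=\{\xi:\zeta(\xi)\in\mathcal G'\}$. A regular index has $\|\zeta(\xi_j)\|_\infty\le\Lambda^4+1$, so the vector in (17) can be rounded up to a point of $\mathcal Q^D$. In view of (15), relations (17) and (18) now give, for regular $j$,
$$\varsigma y^k_j>0\ \Longrightarrow\ \varsigma\xi_j\in U-2\kappa v,\qquad\quad\xi_j\in(U+2\kappa v)\cap V\ \Longrightarrow\ y^k_j>0.\tag{19}$$

*Step 4: counting.* The sets below depend on $A$ and on the iterates, but they all belong to $\mathcal C$, so (5) applies to them.

Since $\|y^k\|_0=r$, for some sign $\varsigma$ at least $0.45r$ regular indices have $\varsigma y^k_j>0$. By (5), (19) and the symmetry of $\gamma$,
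$$N\gamma(U-2\kappa v)\ge r/5.$$
Translation by $p=4\kappa v$ multiplies the density of $\gamma$ at $\xi$ by $\exp(-\langle\xi,p\rangle-\|p\|^2/2)$. Here $\|p\|=O(1/\Lambda)$, and $\langle\xi,p\rangle\le2\sqrt{\log n}\,\|p\|$ outside a set of measure $n^{-2}$. Hence
$$N\gamma(U+2\kappa v)\ge r/6.$$

The sets $U+2\kappa v$ and $V$ are increasing, and $\gamma(V)\ge1-D\Lambda^{-25}\ge1/2$. Increasing sets are positively correlated under a product measure, by Harris' inequality [7]. So their intersection has measure at least $r/(12N)$.

This intersection depends only on the coordinates in $S\setminus M$. It is thus independent of the half-space $\{\xi:\langle\xi,z\rangle\le-\|z\|\}$, whose measure exceeds $0.15$. By (5), at least $r/160-r/\Lambda$ of the $\xi_j$ lie in all three sets. At least $r/200$ of these indices are regular, and they have both required properties by (19) and regularity. ∎

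We now show that the iteration cannot settle while a significant part of the signal is missing.

**Lemma 3.4.** *Let $l_1\le l_2$, $l_2\ge1$ and $t_{l_2}\le T$. Let $B$ be the set of false $j$ with $y^l_j\ne0$ for all $l_1\le l\le l_2$. Suppose that some $z=\bar u_M$, with $0\in M\subseteq\bar S$, satisfies*
$$d_{l_1}/2\le\|z\|\le2d_{l_1},\qquad\|(y^{l_2}-Ez)_B\|\le\Lambda^{-3/4}\delta\|z\|.\tag{20}$$
*Then $\|u_{M_{l_2}}\|\le\Lambda^{27}\delta d_{l_1}$.*

*Proof.* Let $k$ be the first index with $d_k<\|z\|/\Delta$. Then $k\le l_1$. Let $B'\subseteq B$ consist of the false indices whose entries keep a constant nonzero sign on $[k,l_2]$.

If $k=0$, then $B'$ is empty. If $k\ge1$, consider the indices given by Lemma 3.3. Those in $B'$ have $y^{l_2}_j-(Ez)_j>\mu\|z\|/2$, so there are $O(r/\sqrt\Lambda)$ of them by (3) and (20). Since $B'\subseteq\operatorname{supp}y^k$, we get $|B'|\le r-r/300$ in both cases.

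The vector $y^{l_2}$ has at least $r-s$ nonzero false entries. By Lemma 3.2(b), one of them has an index $j\notin B'$ with $\beta_j\le\Lambda^4\mu$. Let $\varsigma$ be the sign of $y^{l_2}_j$, and choose $l_0\in[k,l_2)$ with $\varsigma y^{l_0}_j\le0$. We claim that $y^{l_2}_i>0$ for every $i\in S$ with
$$u_i>5T(\beta_i+\Lambda^4\mu)d_k.\tag{21}$$

First, $y^{l_0}_i\ge0$. Otherwise let $l'<l_0$ be the last index with $y^{l'}_i\ge0$, and put $t=t_{l_0}-t_{l'}$. By (9) and Lemma 3.2(a),
$$y^{l_0}_i\ge(1-\exp(-t))u_i-4t\beta_id_{l_0}\ge t\Big(\frac{u_i}{1+T}-4\beta_id_k\Big)>0,$$
which is a contradiction.

Next, $y^l_i\ge\max(\varsigma y^l_j,0)$ for $l_0\le l\le l_2$. This holds for $l=l_0$. If it holds for some $l<l_2$, then (21) gives $u_i+h^l_i>|h^l_j|$, so (9) gives $x^{l+1}_i>\max(\varsigma x^{l+1}_j,0)$. Thus $i$ is retained whenever $j$ is retained with sign $\varsigma$, and the inequality holds for $l+1$. Taking $l=l_2$ proves the claim.

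No index of $M_{l_2}$ therefore satisfies (21). Since $\sqrt s\,\Lambda^4\mu\le\delta$ and $d_k\le2d_{l_1}/\Delta$, Lemma 3.2(b) gives
$$\|u_{M_{l_2}}\|=O(T^{3/2}/\Delta)\,\delta d_{l_1}=O(\Lambda^{26.5})\,\delta d_{l_1}.\qquad∎$$

### 3.3 Recovery

We can now prove the main result on iteration (6). It involves no lower bound on the individual step sizes.

**Theorem 3.5.** *With probability at least $1-1/n$, the following statements hold for all $s$-sparse $u$, all $\nu\ge0$ and all sequences satisfying (6) and (7).*

*(a) Whenever $t_l\ge5\Lambda^5$,*
$$\|y^l-u\|\le\varepsilon\|u\|+\Lambda^{28}\sqrt{r/m}\;\nu.\tag{22}$$

*(b) Suppose that*
$$\liminf_{l\to\infty}\|y^{l+1}-y^l\|/\eta_l=0,\tag{23}$$
*which is automatic if $\sum_l\eta_l=\infty$. Then (22) holds for all sufficiently large $l$.*

*(c) If (23) holds, $\nu=0$, and every nonzero entry of $u$ exceeds $\varepsilon\|u\|$ in magnitude, then $y^l\to u$.*

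*Proof.* We work on the event of Proposition 2.1. Since $\varphi_l$ is nonincreasing, Lemma 3.1(b) shows that (22) holds from any index $l$ onward for which
$$\varphi_l\le\tfrac12\varepsilon^2\|u\|^2+O(\Lambda^{54}\delta^2\nu^2).\tag{24}$$

We first prove (a). If $d_l\le\varepsilon d_0/n$ for some $l$ with $t_l\le T$, then (24) holds, because $d_0^2\le2(\|u\|^2+\nu^2)$ and $1/n\le\delta$. So we may assume that $\log(d_0/d_l)\le\Lambda$ whenever $t_l\le T$.

Split $[0,T)$ into $\Lambda^4$ intervals of length $5\Lambda$. For one of them, the first and last indices $l_1,l_3$ with $t_l$ in the interval satisfy $\log(d_{l_1}/d_{l_3})\le\Lambda^{-3}$. Note that $t_{l_3}-t_{l_1}\ge5\Lambda-1$, and put $d=d_{l_1}$. By Lemma 3.1(a),
$$\sum_{l_1\le l<l_3}\|y^{l+1}-y^l\|^2/\eta_l\le6\Lambda^{-3}d^2.$$
By the Cauchy–Schwarz inequality, the path from $y^{l_1}$ to $y^{l_3}$ has length $O(d/\Lambda)$. Moreover, some $k\in[l_1,l_3)$ has $\|y^{k+1}-y^k\|=O(\eta_kd/\Lambda^2)$.

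On $J=\operatorname{supp}y^{k+1}$ we have $y^{k+1}-y^k=\eta_k(e^k+h^k)$. Hence $\|e^{k+1}_J\|=O(d/\Lambda)$. The vector $z=\bar u_{\bar S\setminus J}=e^{k+1}-e^{k+1}_J$ therefore satisfies
$$\|e^l-z\|=O(d/\Lambda)\qquad\text{for all } l_1\le l\le l_3.$$

Take any $l_2\le l_3$ with $t_{l_2}\ge t_{l_1}+\Lambda$, and let $B$ be as in Lemma 3.4. On $B$, relation (9) gives
$$c_{l_2}(y^{l_2}-Ez)=c_{l_1}(y^{l_1}-Ez)+\sum_{l_1\le l<l_2}(c_{l+1}-c_l)(h^l-Ez).$$
Here $c_{l_1}/c_{l_2}\le\exp(-\Lambda)\le\delta/\Lambda$, $\|(y^{l_1}-Ez)_B\|=O(d)$ and $\|h^l-Ez\|_*=O(\delta d/\Lambda)$. So (20) holds, and Lemma 3.4 gives $\|u_{M_{l_2}}\|\le\Lambda^{27}\delta d$ for all these $l_2$.

These indices span a time of at least $3\Lambda$. Since $\nu=O(d)$, iterating Lemma 3.1(b) yields
$$\varphi_{l_3}\le\exp(-3\Lambda/4)d^2+O(\Lambda^{54}\delta^2d^2)=O(\Lambda^{54}\delta^2d^2).$$
Now $d^2\le2d_{l_3}^2=2\varphi_{l_3}+2\nu^2$ and $\Lambda^{54}\delta^2\le\Lambda^{-20}$, so $d=O(\nu)$. Thus $l_3$ satisfies (24), and (a) follows.

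We next prove (b). Lemma 3.1(a) gives $\sum_l\|y^{l+1}-y^l\|^2/\eta_l<\infty$, so $\sum_l\eta_l=\infty$ implies (23). In view of (a), it remains to treat the case where $t_l<T$ for all $l$.

In this case $c_l$ is bounded, so $d_l$ is bounded away from zero by Lemma 3.2(a). By (23), some $k$ has $\|y^{k+1}-y^k\|\le\eta_k\delta^2d_k$. Define $J$ and $z$ as above, and put $e=e^{k+1}$ and $d=d_{k+1}$. By (8),
$$\|(e+Ee)_J\|=O(\delta^2d),\qquad\|e_J\|=O(\delta d).$$
On $J\setminus S$ we have $y^{k+1}-Ez=-(e+Ee)+Ee_J$, which has norm $O(\delta^2d)$ there. Lemma 3.4 applies with $l_1=l_2=k+1$ and gives $\|u-y^{k+1}\|=O(\Lambda^{27}\delta d)$. Since $d\le2(\nu+\|u-y^{k+1}\|)$, we again have $d=O(\nu)$. The expansion of $\varphi_{k+1}$ in the proof of Lemma 3.1 now gives (24).

Finally, under the hypotheses of (c), bound (22) implies $u_{M_l}=0$ for large $l$. By Lemma 3.1(c) and (23), the nonincreasing sequence $d_l$ tends to zero. ∎

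## 4 Penalty decomposition method for compressed sensing

In this section we apply Theorem 3.5 to the method of [12, Section 4.1]. We state it for problem (1), with the origin as both the initial point and the known feasible point, and we number the inner iterations consecutively.

**Penalty decomposition method for (1):**

Let $\varrho_0>0$, $\sigma>1$, $\Upsilon\ge\|b\|^2$ and positive tolerances $\epsilon_k\to0$ be given. Set $y^0=0$ and $k=l=0$.

1. Compute $x^{l+1}=\arg\min_xq_{\varrho_k}(x,y^l)$ and $y^{l+1}\in\mathcal P_r(x^{l+1})$, and increase $l$ by one. Repeat until $\|\nabla_xq_{\varrho_k}(x^l,y^l)\|\le\epsilon_k$.
2. Record $(\bar x^k,\bar y^k)=(x^l,y^l)$ and put $\varrho_{k+1}=\sigma\varrho_k$.
3. If $\min_xq_{\varrho_{k+1}}(x,y^l)>\Upsilon$, reset $y^l$ to $0$.
4. Increase $k$ by one and return to step 1.

**end**

**Theorem 4.1.** *Let $A$ be orthogonal, or Gaussian with $m^3\le nr^2$. With probability at least $1-2/n$, the following statements hold for all $s$-sparse $u$, all $\nu\ge0$, and all choices of $\varrho_0$, $\sigma$, $\Upsilon$ and $\{\epsilon_k\}$ as above.*

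*(a) Every inner loop terminates, no reset occurs, and $\bar x^k-\bar y^k\to0$.*

*(b) $\|\bar y^k-u\|\le\varepsilon\|u\|+\Lambda^{28}\sqrt{r/m}\,\nu$ for all sufficiently large $k$.*

*(c) If $\nu=0$ and every nonzero entry of $u$ exceeds $\varepsilon\|u\|$ in magnitude, then $(\bar x^k,\bar y^k)\to(u,u)$.*

*Proof.* Let $\lambda_-$ and $\lambda_+$ be the smallest and largest eigenvalues of $AA^\top$. The minimizer in step 1 is $y^l+A^\top(AA^\top+\varrho_kI)^{-1}(b-Ay^l)$. This has the form (6) with
$$\eta_l=\frac1{\varrho_k+\lambda_+},\qquad W_l=(\varrho_k+\lambda_+)(AA^\top+\varrho_kI)^{-1}.$$
In the orthogonal case $W_l=I$ and $\lambda_+=n/m\ge2$, so (7) holds.

In the Gaussian case, the singular value bound of [6] shows that, with probability at least $1-1/n$, we have $\lambda_+\ge2$ and
$$\lambda_+/\lambda_--1=O(\sqrt{m/n})=O(r/m)\le\delta^2.$$
The eigenvalues of $W_l$ are $1+(\lambda_+-\lambda)/(\varrho_k+\lambda)$, where $\lambda$ ranges over those of $AA^\top$. They decrease with $\varrho_k$, and the decrease is largest for $\lambda=\lambda_-$. So the sum in (7) telescopes, and (7) holds again.

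Up to the first reset, Lemma 3.1(a) gives
$$\min_xq_\varrho(x,y^l)\le f(y^l)\le d_0^2/2\le\|b\|^2.$$
Hence no reset occurs. Since $\nabla_xq_{\varrho_k}(x^{l+1},y^l)=0$, the stopping test reads $\varrho_k\|y^{l+1}-y^l\|\le\epsilon_k$. By Lemma 3.1(a), it is met after finitely many steps. Also, $\|x^{l+1}-y^{l+1}\|\le\|x^{l+1}-y^l\|\to0$, because $\eta_l\to0$ and the residuals are bounded. This proves (a).

At the last step of the $k$th inner loop,
$$\|y^{l+1}-y^l\|/\eta_l\le(1+\lambda_+/\varrho_0)\epsilon_k\to0.$$
So (23) holds, and (b) and (c) follow from Theorem 3.5. ∎

**Remark 4.2.** The extra condition in the Gaussian case holds for the smallest $m$ allowed by Assumption 1 once $n\ge\Lambda^{225}r$. It is not needed for IHT or in the next theorem.

We finally consider the limiting case $\varrho\to0$.

**Theorem 4.3.** *Let $A$ be Gaussian or orthogonal, let $b=Au$, and let $y^0=0$. Let $x^{l+1}$ be the projection of $y^l$ onto $\{x:Ax=b\}$, and let $y^{l+1}\in\mathcal P_r(x^{l+1})$. With probability at least $1-1/n$, every $s$-sparse $u$ satisfies*
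$$\|y^l-u\|\le\varepsilon\|u\|\qquad\text{for all } l\ge5\Lambda^5n/m.$$
*If moreover every nonzero entry of $u$ exceeds $\varepsilon\|u\|$ in magnitude, then $y^l\to u$ linearly.*

*Proof.* Replacing $A$ by $\sqrt{n/m}\,(AA^\top)^{-1/2}A$ does not change the set $\{x:Ax=Au\}$. We may thus assume that $A$ is orthogonal. The iteration is then (6) with $W_l=I$ and $\eta_l=m/n$. The conclusions follow from Theorem 3.5(a) and Lemma 3.1(b). ∎

## 5 Concluding remarks

We have shown that, for random measurements, the PD method started at the origin recovers sparse signals from $s\,\operatorname{polylog}(n/\varepsilon)$ measurements, whatever its penalty schedule. For IHT, short steps increase the number of iterations but do not prevent recovery.

The exponents in Assumption 1 are far too large to describe problems of practical size, and the least admissible ratio $r/s$ is open. We also do not know whether the logarithmic dependence on the smallest nonzero entry of $u$ is needed for exact recovery. Finally, Theorem 4.1 uses the origin and the stopping test from the convergence theory of [12]. The experiments for (1) in that paper use random initial points and a cheaper test, which our theorem does not cover.

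## Appendix

Here we show that spurious fixed points are abundant under Assumption 1. In particular, the initial point in our theorems cannot be arbitrary.

**Proposition A.1.** *Fix an $s$-sparse vector $u$, a number $\bar\eta>0$, and a set $J$ of size $r$ that does not contain $\operatorname{supp}u$. Let $b=Au$, and let $y$ minimize $f$ among vectors supported on $J$. With probability at least $1-O(r\sqrt m\,\bar\eta+1/n)$,*
$$\mathcal P_r(y-\eta\nabla f(y))=\{y\}\qquad\text{for all } 0<\eta\le\bar\eta.$$

*Proof.* Put $z=u-u_J$, and let $A_J$ consist of the columns of $A$ in $J$. Then $y=u_J+p$, where $p=(A_J^\top A_J)^{-1}A_J^\top Az\in\mathbb R^J$. The gradient $\nabla f(y)$ vanishes on $J$. Since $\|Ay-b\|\le\|Az\|$, Proposition 2.1(b) gives $\|\nabla f(y)\|_\infty\le2\|z\|$. So it suffices to have $|y_j|>2\bar\eta\|z\|$ for all $j\in J$.

The vectors $\xi_j$ constructed in Proposition 2.1 are independent samples from $\gamma$. By (4) and the lower tail of the $\chi^2$ distribution, with probability $1-O(1/n)$,
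$$\|p\|\ge\tfrac12\|(Ez)_{J\setminus S}\|\ge\tfrac15\mu\sqrt r\,\|z\|.$$
The law of $p$ is invariant under rotations of $\mathbb R^J$. Conditionally on $\|p\|$, each $p_j$ therefore has density $O(\sqrt r/\|p\|)$. Whenever $\|p\|$ satisfies the bound above, the event $|y_j|\le2\bar\eta\|z\|$ has conditional probability $O(\sqrt m\,\bar\eta)$. A union bound over $j\in J$ completes the proof. ∎

For orthogonal $A$, the choice $\bar\eta=m/n$ covers all $\varrho>0$. Thus, if $u\ne0$ and $rm^{3/2}/n\to0$, then with probability tending to one all but a vanishing fraction of the $\binom nr$ supports carry a point other than $u$ that the inner iteration never leaves, for any value of $\varrho$.
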